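\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,algoruled,noend]{algorithm2e}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\reg}{\mathsf{R}}
\newcommand{\TS}{\mathrm{TS}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\br}{\bar r}
\newcommand{\bP}{\overline{\Phi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}

\title{Suboptimality of Thompson Sampling for\\ Combinatorial Bandits with Graph Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In combinatorial bandits with graph feedback, the learner pulls $S$ of $K$ arms per round and observes their neighbors in a graph with independence number $\alpha$. Wen, Han and Zhou showed that elimination with explicit exploration attains the optimal regret $\tO(S\sqrt T+\sqrt{\alpha ST})$, whereas UCB can suffer $\Omega(S\sqrt{\alpha T})$. We study how far this separation extends. We prove that Thompson sampling, with Beta posteriors or with Gaussian posteriors inflated by any constant factor, can suffer regret $S\sqrt{\alpha^{1-\eps}T}$ on an undirected graph of polynomial size. It thus loses essentially the same factor $\sqrt S$ as UCB. We also show that explicit exploration is not necessary. Inflating the Gaussian variance by a factor $\log K$ recovers the minimax and gap-dependent rates of elimination on every directed graph, up to logarithmic factors, without knowledge of the graph. An inflation of order $\sqrt{\log K/\log\log K}$ is necessary.
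\end{abstract}

\section{Introduction}
A combinatorial bandit asks the learner to pull $S$ out of $K$ arms in each round, as when a website fills several display slots. Pulling an arm often reveals the rewards of related arms, which is modeled by a \emph{feedback graph} \cite{MS11}. If the graph has independence number $\alpha$, the minimax regret over a long horizon $T$ is $\widetilde\Theta(S\sqrt T+\sqrt{\alpha ST})$ \cite{Wen25}. To reach this rate, the learner must spread its $S$ pulls over the graph, so that they do not all return the same observations.

Wen, Han and Zhou \cite{WHZ25} recently separated two classical methods in this problem. Their elimination algorithm spreads its pulls explicitly and is near-optimal. The upper confidence bound (UCB) algorithm can spend its whole budget on one clique at a time, and then has regret $\Omega(S\sqrt{\alpha T})$. They attribute this failure to the absence of explicit exploration.

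The third classical method, \emph{Thompson sampling} \cite{Tho33}, also explores only implicitly, but there are good reasons to expect it to succeed. It samples every arm independently, so arms with similar histories share the budget. It is near-optimal without side observations \cite{KHN15,WC18}, and on undirected graphs when $S=1$ \cite{LTW20}. As we shall see, its Gaussian version is also near-optimal on the instance that defeats UCB. In this paper we ask two questions:
\begin{enumerate}
\item Does the lower bound for UCB nevertheless extend to Thompson sampling?
\item Can a policy that only ranks the arms by individual indices, and never looks at the graph, match elimination?
\end{enumerate}
The answer to both is yes. Which behavior occurs depends on the sampling variance.

\subsection{Our Contributions}
Let $\sigma^2\ge1$ be the ratio of the sampling variance to the variance of the usual posterior.
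\begin{enumerate}
\item For every fixed $\sigma$ and $\eps>0$ and all large $\alpha\ge4S$, we construct an undirected graph with $K=\mathrm{poly}(\alpha)$ arms on which Thompson sampling has regret at least $S\sqrt{\alpha^{1-\eps}T}$ (Theorem~\ref{thm:lower}). This covers Beta posteriors, Gaussian posteriors, and every rule whose quantiles are close to Gaussian ones. It is not a burn-in effect, since it holds at all horizons from $\mathrm{poly}(\alpha)$ to $e^\alpha$.
\item On every directed graph, Gaussian Thompson sampling has regret
\[
\tO\Big(\sigma K^{\frac1{2+2\sigma^2}}\big(S\sqrt T+\sqrt{\alpha ST}\big)\Big).
\]
On undirected graphs its regret is also $\tO(\sigma S\sqrt{\alpha T})$, so our lower bound is nearly tight (Theorem~\ref{thm:upper}).
\item Consequently, $\sigma^2=\log K$ matches both graph-feedback guarantees of \cite{WHZ25} up to logarithmic factors, while $\sigma^2=o(\sqrt{\log K/\log\log K})$ does not (Corollary~\ref{cor:variance}).
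\end{enumerate}

\subsection{Related Work}
\paragraph{Combinatorial Bandits with Graph Feedback.}
The closest result is the lower bound for UCB in \cite[Theorem~2.4]{WHZ25}. It uses disjoint cliques with deterministic rewards, so that all arms of a clique have the same index. Independent sampling breaks these ties, and a different mechanism is needed here. In the adversarial setting, \cite{Wen25} attains the optimal rate by mirror descent with negatively correlated rounding, and shows that an arbitrary rounding can fail.

\paragraph{Thompson Sampling with Graph Feedback.}
For $S=1$, \cite{LZS18} bounds the Bayesian regret, and \cite{LTW20} proves frequentist bounds on undirected graphs by splitting the pulls into independent sets. Our Lemma~\ref{lem:count} is a version of the latter argument. That uniformly random pulls explore a directed graph quickly was used in \cite{CHK16}.

\paragraph{Thompson Sampling for Combinatorial Bandits.}
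Under semi-bandit feedback, Thompson sampling with $S$ plays is asymptotically optimal \cite{KHN15}, and on matroids it does not need independent arms \cite{WC18}. See \cite{HHP26} for recent worst-case bounds. On some constrained decision sets it has an exponentially long burn-in \cite{ZC21}, which a larger variance removes \cite{ZC24}. That failure comes from under-sampling the optimal decision. Ours occurs without constraints and comes from redundant pulls of suboptimal arms. It exploits the negative bias of adaptively collected sample means \cite{NTTZ18}. In our upper bound, the treatment of the optimal arms follows \cite{AG17}.

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, and $\Nin(a)$ and $\Nout(a)$ for the in- and out-neighbors of $a$. The standard normal distribution function is $\Phi$, and $\bP=1-\Phi$. Logarithms are natural. The notation $O$ hides absolute constants, and $\tO$ also hides powers of $\log(eKT)$.

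\section{Thompson Sampling with Graph Feedback}\label{sec:lower}

\subsection{Problem Formulation}
We use the model of \cite{WHZ25}, with rewards rescaled from $[0,1]$ to $[-1,1]$. The feedback graph on $[K]$ has all self-loops and independence number $\alpha$. The reward vectors $r_1,\dots,r_T\in[-1,1]^K$ are i.i.d., and their coordinates may be dependent. The means are $\mu_1\ge\dots\ge\mu_K$, and $\Delta_*=\mu_S-\mu_{S+1}$. In round $t$ the learner pulls a set $V_t$ of $S$ arms and observes the rewards of $\Nout(V_t)$. Its regret is
\[
\reg=\E\sum_{t=1}^T\Big(\sum_{i=1}^S\mu_i-\sum_{a\in V_t}\mu_a\Big).
\]
The \emph{count} $n_{t,a}$ is the number of observations of $a$ before round $t$, and $\br_{t,a}$ is their average.

\begin{algorithm}[ht]\caption{Thompson Sampling with Rule $Q$}\label{alg:ts}
\For{$t=1$ \KwTo $T$}{
Sample $\theta_{t,a}\sim Q(n_{t,a},\br_{t,a})$ independently for all $a\in[K]$.

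Pull the $S$ arms with the largest samples, breaking ties uniformly at random.

Update the count and the average of every observed arm.
}
\end{algorithm}

The Gaussian rule $\TS_\sigma$ uses $Q(k,\br)=\mathcal N(\br,\sigma^2/k)$, and gives unobserved arms the sample $+\infty$. For rewards in $\{\pm1\}$, the Beta rule uses the density proportional to $(1+\theta)^{k(1+\br)/2}(1-\theta)^{k(1-\br)/2}$ on $[-1,1]$. Our lower bound needs only the following property.

\begin{definition}\label{def:regular}
A rule is \emph{$(\sigma,k_*)$-regular} if $Q(k,\br)$ is atomless for $k\ge1$, and its $\Phi(Z)$-quantile is within $k^{-3/5}$ of $\br+\sigma Z/\sqrt k$ whenever $k\ge k_*$, $|\br|\le k^{-2/5}$ and $|Z|\le k^{1/10}$.
\end{definition}

The rule $\TS_\sigma$ is $(\sigma,1)$-regular. The Beta rule is regular with $\sigma=1$ (Lemma~\ref{lem:beta}), and the Gaussian rule of \cite{AG17} is regular with $\sigma=2$ on our scale.

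\subsection{A Hard Instance}\label{sec:instance}
We first describe the idea. Consider a clique of slightly suboptimal arms whose early rewards were very unlucky. It is pulled rarely, but every pull moves its average back toward the mean and makes the next pull more likely. Eventually the clique wakes up and takes all $S$ pulls for about $\Delta_*^{-2}$ rounds. If about $\alpha$ such cliques wake up at different times, Thompson sampling visits them one at a time, just as UCB does.

Bad luck of this size is rare, so we offer many candidates. They must be adjacent to each other to keep $\alpha$ small, and then pulling a typical candidate would reveal the unlucky one too soon. We therefore make the algorithm itself find the unlucky candidate and shield it from observation.

Fix $\eps>0$ and $\alpha\ge4S$, and set
\begin{gather*}
\Lambda=\log\alpha,\quad y=40\sigma\sqrt\Lambda,\quad \omega=\frac{\eps^2}{\sigma^2},\quad \gamma=\sqrt{\omega\Lambda},\quad z=\frac{1000\,y}{\sigma\omega},\quad J=\Big\lfloor\tfrac14e^{(1-2\omega)y^2/2}\Big\rfloor,\\
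n=\lfloor T/\alpha\rfloor,\quad n_0=\lfloor T\alpha^{-700-1000\eps}\rfloor,\quad \Delta=\frac1{\sqrt n},\quad \beta=\frac{2\sigma z}{\sqrt{(1+\omega/2)n_0}}.
\end{gather*}
The constants are not optimized. The arms are divided into \emph{blocks}. A block is a clique whose arms have the same neighbors and the same reward in $\{\pm1\}$, and hence the same history.
\begin{itemize}
\item The \emph{optimal block} has $S$ arms with mean $\Delta$.
\item There are $J\alpha^4$ \emph{starter} blocks, each with $\lceil\alpha^2/\bP(3z)\rceil$ arms and mean $-\beta$.
\item There are $J$ \emph{teams}, and team $j$ tosses a fair sign $\zeta_{t,j}$ in each round. It consists of $2S$ \emph{selector} blocks, each with $\lceil\alpha^2/\bP(z)\rceil$ arms and reward $\zeta_{t,j}$, and $\alpha-2S-1$ \emph{sleeper} blocks, each with $\alpha^{100}$ arms and reward $-\zeta_{t,j}$.
\end{itemize}
The signs of the optimal block, of the starters and of the teams are all independent. Starters are adjacent to every arm, arms of different teams are adjacent, and there are no other edges between blocks. A largest independent set takes one optimal arm and one arm from each block of a single team, so it has size $\alpha$. The graph does not depend on $T$, and $K=e^{O(z^2)}=\alpha^{O(\sigma^4/\eps^4)}$.

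\subsection{Properties of the Instance}
Let $W_j(t)=\sum_{s\le t}\zeta_{s,j}$. The \emph{winner} is the team $j_*$ with the largest $W_j(n_0)$. Put
\[
t_1=\lceil(1+\omega)n_0\rceil,\qquad t_2=\lfloor(1+2\omega)n_0\rfloor,\qquad \eta=\alpha^{-990}T.
\]

\begin{lemma}\label{lem:properties}
Under the assumptions of Theorem~\ref{thm:lower} below, the following hold together with probability at least $\alpha^{-O(\eps)}$.
\begin{itemize}
\item[(A)] After round $t_2$, every sleeper of the winner has a count in $[n_0-\eta,t_2]$, and its observed rewards sum to between $-(y+17\gamma)\sqrt{n_0}$ and $-(y+4\gamma)\sqrt{n_0}$.
\item[(B)] In all but $\eta$ of the later rounds, only optimal arms and arms of the winner are pulled.
\item[(C)] In at least $\alpha^{-O(\eps)}T$ rounds, no optimal arm is pulled.
\end{itemize}
\end{lemma}

The starters are so numerous that they are pulled until about round $n_0$, which keeps all counts nearly equal. When their low mean begins to tell, the selectors of the luckiest team take over. The sleepers of that team have had the opposite luck, which gives (A).

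From then on, a round that pulls the winner reveals all other teams, but at most half of the winner's selectors. These selectors therefore keep smaller counts and wider posteriors than their rivals, long after their luck has run out. This gives (B), and leaves the winner's sleepers to be observed essentially only through their own pulls.

For (C), we approximate the waking times of the sleepers by independent random variables. An antichain argument in the style of Erd\H{o}s \cite{Erd45} then shows that these times are spread over the horizon.

\subsection{Regret Lower Bound}
\begin{theorem}[Suboptimality of Thompson sampling]\label{thm:lower}
There are absolute constants $C,\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$, let $\alpha\ge4S$ be sufficiently large in terms of $\eps$ and $k_*$, and let $1\le\sigma\le\alpha^\eps$ and $\alpha^C\le T\le e^\alpha$. The instance of Section~\ref{sec:instance} has an undirected graph with independence number $\alpha$ and $K\le\alpha^{C\sigma^4/\eps^4}$, and every $(\sigma,k_*)$-regular rule has
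\[
\reg(\mathrm{Alg}~\ref{alg:ts})\ge\alpha^{-C\eps}\,S\sqrt{\alpha T}.
\]
\end{theorem}

Since $\Delta_*=\Delta$, the bound is also of order $\alpha^{-C\eps}S\alpha/\Delta_*$. On the same instance, elimination has regret $\tO(\sqrt{\alpha ST})$ and $\tO(\alpha/\Delta_*)$ \cite[Theorems~2.3 and~2.1]{WHZ25}. For $\alpha=4S$, Thompson sampling therefore misses the minimax rate by a factor $S^{1/2-O(\eps)}$ and the gap-dependent rate by a factor $S^{1-O(\eps)}$.

\section{Sampling with an Inflated Variance}\label{sec:upper}

\subsection{Algorithmic Properties}
The hard instance works because observing an arm can make it much more likely to be pulled. One identity limits this effect. Consider an arm with count $k$, average $\br$ and normalized error $\xi=\sqrt k(\br-\mu)$. For any level $x$, with $\lambda=x-\mu$,
\begin{equation}\label{eq:identity}
\exp\Big(-\frac{k(x-\br)^2}{2\sigma^2}\Big)=Y e^{-\xi^2/(2\sigma^2)},\qquad Y=\exp\Big(\frac{\lambda k(\br-\mu)-k\lambda^2/2}{\sigma^2}\Big).
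\end{equation}
The left side is the unnormalized sampling density at $x$, and $Y$ is a supermartingale when $\sigma\ge1$. In expectation, the left side can thus grow by at most a factor $e^{\xi^2/(2\sigma^2)}$. Few arms ever have a large $|\xi|$, and balancing the two effects leads to the factor
\[
M=\Big(\frac{2K}{S+\alpha}\Big)^{\frac1{1+\sigma^2}}\in\big[1,K^{\frac1{1+\sigma^2}}\big].
\]
Write $L=\log(eKT)$ and $w(k)=6\sigma\sqrt{L/k}$.

\begin{lemma}\label{lem:pulls}
Run $\TS_\sigma$ with $\sigma\ge1$ on any directed graph, and fix an integer $k\ge1$. The expected number of pulls of arms $a>S$ with count in $[k,2k)$ and sample in $[\mu_S-3w(k),\mu_S+w(k)]$ is $\tO(kM(S+\alpha))$.
\end{lemma}

\subsection{Regret Bounds}
\begin{theorem}[Regret of Gaussian Thompson sampling]\label{thm:upper}
For every $\sigma\ge1$ and every directed feedback graph,
\[
\reg(\TS_\sigma)=\tO\Big(\min\Big\{\sigma\sqrt M\big(S\sqrt T+\sqrt{\alpha ST}\big),\ \sigma^2M\,\frac{S+\alpha}{\Delta_*}\Big\}\Big).
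\]
If the graph is undirected, then also $\reg(\TS_\sigma)=\tO(\min\{\sigma S\sqrt{\alpha T},\ \sigma^2S\alpha/\Delta_*\})$.
\end{theorem}

With deterministic rewards we have $\xi=0$, and the same proof gives the theorem with $M=1$. In particular, the instance of \cite{WHZ25} does not defeat $\TS_1$.

\begin{corollary}\label{cor:variance}
Let $\sigma\ge1$ be chosen as a function of $K\ge3$.
\begin{itemize}
\item[(i)] If $\sigma^2=\log K$, then $\reg(\TS_\sigma)=\tO(\min\{S\sqrt T+\sqrt{\alpha ST},\,(S+\alpha)/\Delta_*\})$ on every instance.
\item[(ii)] If $\sigma^2=o(\sqrt{\log K/\log\log K})$, then the ratio of $\reg(\TS_\sigma)$ to $S\sqrt T+\sqrt{\alpha ST}$ is not bounded by any power of $\log(KT)$, even on undirected graphs.
\end{itemize}
\end{corollary}

Some gaps remain. For fixed $\sigma$, the worst-case ratio to the minimax rate lies between $K^{\Omega(1/\sigma^4)}$ and $K^{O(1/\sigma^2)}$, and we do not determine the exponent. The lower bound assumes $\alpha\ge4S$. It also uses rewards that are dependent across arms, as the model of \cite{WHZ25} allows. We do not know whether a constant $\sigma$ suffices for independent arms.

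\begin{thebibliography}{NTTZ18}\small
\bibitem[AG17]{AG17} S.~Agrawal and N.~Goyal. Near-optimal regret bounds for Thompson sampling. \emph{J. ACM}, 2017.
\bibitem[CHK16]{CHK16} A.~Cohen, T.~Hazan, and T.~Koren. Online learning with feedback graphs without the graphs. \emph{ICML}, 2016.
\bibitem[Erd45]{Erd45} P.~Erd\H{o}s. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 1945.
\bibitem[HHP26]{HHP26} Z.~Huang, B.~Hu, and J.~Pan. Worst-case regret bounds for combinatorial Thompson sampling in sleeping semi-bandits. arXiv:2605.09277, 2026.
\bibitem[KHN15]{KHN15} J.~Komiyama, J.~Honda, and H.~Nakagawa. Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. \emph{ICML}, 2015.
\bibitem[LTW20]{LTW20} T.~Lykouris, \'E.~Tardos, and D.~Wali. Feedback graph regret bounds for Thompson sampling and UCB. \emph{ALT}, 2020.
\bibitem[LZS18]{LZS18} F.~Liu, Z.~Zheng, and N.~Shroff. Analysis of Thompson sampling for graphical bandits without the graphs. \emph{UAI}, 2018.
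\bibitem[MS11]{MS11} S.~Mannor and O.~Shamir. From bandits to experts: On the value of side-observations. \emph{NeurIPS}, 2011.
\bibitem[MS65]{MS65} T.~Motzkin and E.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.}, 1965.
\bibitem[NTTZ18]{NTTZ18} X.~Nie, X.~Tian, J.~Taylor, and J.~Zou. Why adaptively collected data have negative bias and how to correct for it. \emph{AISTATS}, 2018.
\bibitem[Tho33]{Tho33} W.~R.~Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. \emph{Biometrika}, 1933.
\bibitem[WC18]{WC18} S.~Wang and W.~Chen. Thompson sampling for combinatorial semi-bandits. \emph{ICML}, 2018.
\bibitem[Wen25]{Wen25} Y.~Wen. Adversarial combinatorial semi-bandits with graph feedback. \emph{ICML}, 2025.
\bibitem[WHZ25]{WHZ25} Y.~Wen, Y.~Han, and Z.~Zhou. Optimal arm elimination algorithms for combinatorial bandits. arXiv:2510.23992, 2025.
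\bibitem[ZC21]{ZC21} R.~Zhang and R.~Combes. On the suboptimality of Thompson sampling in high dimensions. \emph{NeurIPS}, 2021.
\bibitem[ZC24]{ZC24} R.~Zhang and R.~Combes. Thompson sampling for combinatorial bandits: Polynomial regret and mismatched sampling paradox. \emph{NeurIPS}, 2024.
\end{thebibliography}

\appendix

\section{Thompson Sampling with Graph Feedback}
This appendix proves the results of Section~\ref{sec:lower}.

\subsection{Preliminaries}
We assume $T\ge\alpha^{4000}$. Each of $\sigma,y,z,1/\gamma,1/\omega$ is at most $\alpha^{O(\eps)}$. We take $\eps_0$ so small that every factor $\alpha^{O(\eps)}$ below is at most $\alpha^{1/100}$. Then $T/n_0\le\alpha^{701}$ and $\eta\le\alpha^{-289}n_0$. The parameters satisfy
\begin{equation}\label{eq:params}
\sigma z\omega=1000y,\qquad z/\sigma=1000y/\eps^2,\qquad y\omega=40\eps\gamma,\qquad y\gamma=40\eps\Lambda.
\end{equation}
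For $x,s\ge0$ we use the standard estimates
\begin{equation}\label{eq:tails}
\frac{e^{-x^2/2}}{3(1+x)}\le\bP(x)\le e^{-x^2/2},\qquad e^{-(1+x+s)s}\le\frac{\bP(x+s)}{\bP(x)}\le e^{-xs}.
\end{equation}
We generate each sample as the $\Phi(Z)$-quantile of its law, where $Z$ is an independent standard normal variable, called the \emph{draw}. A sample is a nondecreasing function of its draw. ``The past'' includes all earlier rewards, observed or not.

Call round $t+1$ \emph{normal} if the following hold.
\begin{itemize}
\item[(N1)] Every starter has $S$ draws above $3z$, every selector has $S$ draws above $z$, and every sleeper has $S$ draws above $13\sqrt\Lambda$.
\item[(N2)] All draws are at most $3z+y/\sigma$ in starters, $z+y/\sigma$ in selectors, and $2y$ elsewhere.
\item[(N3)] If $n_0\le t\le t_2$ and $\sum_{j\ne j_*}e^{yW_j(t)/\sqrt t}\le e^{y^2}$, then all selector draws of each team $j\ne j_*$ are at most $z+(y+\gamma-W_j(t)/\sqrt t)/\sigma$.
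\end{itemize}
Given the past, a round is normal with probability at least $1-\alpha^{-1000}$. Indeed, there are at most $2J\alpha^4\le\exp(\alpha^{O(\eps)})$ blocks. In (N1), each block has at least $\alpha^2$ such draws in expectation, and so fails with probability at most $e^{-\alpha^2/8}$. By \eqref{eq:tails}, (N2) fails with probability at most $4J\alpha^6e^{-zy/\sigma}+2J\alpha^{101}e^{-2y^2}\le\alpha^{-2000}$. The hypothesis of (N3) implies $W_j(t)/\sqrt t\le y$ for $j\ne j_*$. Since $z/\sigma\ge y$, (N3) fails with probability at most
\[
4S\alpha^2e^{-z\gamma/\sigma}\sum_{j\ne j_*}e^{-y(y-W_j(t)/\sqrt t)}\le\alpha^3e^{-z\gamma/\sigma}\le\alpha^{-2000}.
\]

\begin{lemma}\label{lem:good1}
The following event $\mathcal E_1$ has probability $1-O(1/\alpha)$.
\begin{itemize}
\item[(E1)] A starter is pulled in each of the first $\alpha$ rounds.
\item[(E2)] For every $t\le T$, at most $\alpha^{-990}t$ of the first $t$ rounds are not normal.
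\item[(E3)] For every block and every $k$, the centered rewards in the first $k$ rounds in which it is observed sum to at most $3y\sqrt k$ in absolute value. The same holds for the rounds in which it is not observed. For a block of the winner and the rounds after $n_0$ in which it is observed, the bound is $4\sqrt{\Lambda k}$.
\end{itemize}
\end{lemma}
\begin{proof}
As long as starters are pulled, the process coincides with the one in which every arm is always observed. Consider a round $2\le t\le\alpha$ of the latter process. Split the non-starters into $2J+1$ classes with a common reward: the optimal block, and the selectors and the sleepers of each team. Let $Y$ be the largest sample in one class, and $Y'$ the largest in one starter.

The starter has more arms than the class. Also, every reward sequence of length at most $\alpha$ is at least half as likely for the starter as for the class, since $\alpha(\beta+\Delta)\le1/2$. Hence $\Pp(Y'>x)\ge\frac12\Pp(Y>x)$ for all $x$. By independence, $Y$ beats all starters with probability at most $\int_0^1(1-v/2)^{J\alpha^4}dv\le2/(J\alpha^4)$. In round $1$ the same bound holds by symmetry. A union bound over classes and rounds gives (E1).

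For (E2), apply Markov's inequality at each of the $O(\alpha)$ dyadic times; each fails with probability at most $2\alpha^{-10}$. For (E3), Lemma~\ref{lem:maximal} with $\kappa=2$ bounds the failure probability of a boundary $x\sqrt k$ by $4\alpha e^{-x^2/4}$. Sum this over at most $4J\alpha^4$ sequences with $x=3y$ and at most $\alpha$ sequences with $x=4\sqrt\Lambda$.
\end{proof}

On $\mathcal E_1$, after round $\alpha$ every block has count $k\ge\alpha$ and $|\br|\le\beta+\Delta+3y/\sqrt k\le k^{-2/5}$. Also $4z\le k^{1/10}$, so Definition~\ref{def:regular} applies. In a normal round, the $S$ largest samples $\theta$ of a block with count $k$ and mean $\mu$ therefore satisfy
\begin{equation}\label{eq:samples}
\sqrt k\,(\theta-\mu)\in
\begin{cases}
[3\sigma z-4y,\ 3\sigma z+5y]&\text{for a starter},\\
[\sigma z-4y,\ \sigma z+5y]&\text{for a selector},\\
(-\infty,\ 6\sigma y]&\text{otherwise}.
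\end{cases}
\end{equation}
Note that $6\sigma y\le\sigma z/100$. Starters are observed in every round. By the choice of $\beta$ and \eqref{eq:params}, their $S$ largest samples in a normal round $t+1$ satisfy
\begin{equation}\label{eq:starter}
\sqrt t\,\theta\ge\sigma z+395y\quad(\alpha\le t\le n_0),\qquad \sqrt t\,\theta\le\sigma z-395y\quad(t\ge t_1).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:properties}, Claims (A) and (B)}
Let $\xi_j=\max_{0\le t\le t_2}W_j(t)/\sqrt{n_0}$. Let $\mathcal W$ be the event that, for some team $j$,
\[
y+10\gamma\le\frac{W_j(n_0)}{\sqrt{n_0}}\le y+11\gamma\qquad\text{and}\qquad\sum_{j'\ne j}e^{y\xi_{j'}}\le e^{y^2}.
\]
Such a team is unique and is the winner. On $\mathcal W$, the hypothesis of (N3) holds for all $n_0\le t\le t_2$.

The reflection principle gives $\E e^{y\xi_j}\le2e^{(1+2\omega)y^2/2}$. By the choice of $J$ and Markov's inequality, the second condition has probability at least $1/2$. The first is independent of it, and by Stirling's formula has probability $\Omega(\gamma e^{-(y+11\gamma)^2/2})$. Summing over $j$,
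\begin{equation}\label{eq:rare}
\Pp(\mathcal W)=\Omega\big(\gamma\,e^{-\omega y^2-11y\gamma-61\gamma^2}\big)\ge\alpha^{-O(\eps)}.
\end{equation}

We now work on $\mathcal W\cap\mathcal E_1$. First, every normal round up to $n_0$ pulls a starter. Indeed, suppose that this holds through round $t\ge\alpha$. Then all counts are at least $(1-\alpha^{-990})t$. If round $t+1$ is normal, \eqref{eq:samples} gives $\sqrt t\,\theta\le\sigma z+6y$ for every non-starter, and \eqref{eq:starter} shows that a starter is pulled.

Thus each block misses at most $\eta$ of the first $n_0$ rounds. By (E3), a block of the winner that has been observed $k'$ times after round $n_0$ has observed reward sum
\begin{equation}\label{eq:sum}
\pm\big(W_{j_*}(n_0)+R\big),\qquad|R|\le3y\sqrt\eta+4\sqrt{\Lambda k'},
\end{equation}
with sign $+$ for selectors and $-$ for sleepers. For $k'\le2\omega n_0$ we have $|R|\le6\gamma\sqrt{n_0}$. This proves (A).

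Claim (B) follows from (E2) and the next lemma.

\begin{lemma}\label{lem:dominate}
On $\mathcal W\cap\mathcal E_1$, in every normal round $t+1$ with $t\ge n_0$, some selector of the winner has $S$ positive samples that exceed all samples of the other teams. They also exceed those of the optimal block if $t\le t_2$, and those of the starters if $t\ge t_1$.
\end{lemma}
\begin{proof}
By \eqref{eq:samples}, every selector has $S$ samples of at least $(\sigma z-4y)/\sqrt t>0$. By \eqref{eq:starter}, these beat the starters when $t\ge t_1$. When $t\le t_2$, they beat the optimal block and all sleepers, whose counts are at least $n_0-\eta$. For the rest we use induction on $t$. By the induction hypothesis, every normal round up to $\min\{t,t_2\}$ has pulled a starter or an arm of the winner, and has therefore revealed all other teams.

\textbf{($t\le t_2$).} A selector of team $j\ne j_*$ has missed at most $\eta$ rounds, so its observed sum is within $3y\sqrt\eta$ of $W_j(t)$. By (N3), its samples satisfy $\sqrt t\,\theta\le\sigma z+y+2\gamma$. Here one $\gamma$ absorbs the missed rounds and the quantile error, which total at most $\alpha^{-100}$. By \eqref{eq:sum} and (N1), each selector of the winner has $S$ samples with
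\[
\sqrt t\,\theta\ge\sigma z+(y+4\gamma)\sqrt{n_0/t}-\alpha^{-100}\ge\sigma z+y+3\gamma,
\]
where we used $\sqrt{n_0/t}\ge1-\omega$ and $y\omega=40\eps\gamma$.

\textbf{($t>t_2$).} Let $d$ be the number of normal rounds in $(t_1,t]$ that pull an arm of the winner. By the induction hypothesis, $d\ge t_2-t_1-\eta\ge0.9\omega n_0$. Every block of another team has count $k'\ge t_1-\eta+d$.

In normal rounds after $t_1$, a selector of the winner is observed only when it is pulled, and a round pulls at most $S$ of these $2S$ selectors. So one of them has count $k\le t_1+\eta+d/2$. Hence $k'/k\ge1+\omega/3$, and $\sigma z\omega=1000y$ gives
\[
\frac{\sigma z+5y}{\sqrt{k'}}\le\frac{(\sigma z+5y)(1-\omega/7)}{\sqrt k}<\frac{\sigma z-4y}{\sqrt k}.
\]
The claim follows from \eqref{eq:samples}.
\end{proof}

\subsection{Waking Times of the Sleepers}
From now on, ``sleeper'' means a sleeper of the winner. The \emph{depth} of a sleeper with count $k$ and average $\br$ is $-\sqrt k\,\br/\sigma$. Up to the quantile error, this is the draw it needs for a positive sample. A sleeper is \emph{young} from round $t_2+1$ until it has been observed $n_0$ more times. It \emph{wakes} in the round in which its count reaches $400n_0$. On $\mathcal W\cap\mathcal E_1$, equation \eqref{eq:sum} gives
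\begin{equation}\label{eq:depth}
\text{depth}\ge25\sqrt\Lambda\ \text{ if young},\qquad
\text{depth}\le\begin{cases}33\sqrt\Lambda&\text{if }k\ge1.98n_0,\\ 7\sqrt\Lambda&\text{if }k\ge400n_0.\end{cases}
\end{equation}
A sleeper \emph{spikes} if one of its draws exceeds $24\sqrt\Lambda$, which has probability at most $\alpha^{-188}$ per round. By Lemma~\ref{lem:dominate} and \eqref{eq:depth}, a young sleeper is observed in a normal round only if it is pulled, and is pulled only if it spikes.

All sleepers share one reward, but they usually see it in different rounds. To use this, call a round \emph{private} to sleeper $i$ if $i$ is young, is pulled, and is the only sleeper that spikes. Any other round in which $i$ is young and observed is \emph{shared} for $i$.

Give each sleeper its own independent sequence of fair signs, called its \emph{tape}. In a round private to $i$, let the sleepers' reward $-\zeta_{t,j_*}$ be the next unused sign on tape $i$. In other rounds, toss a fresh sign. This does not change the law of the process, because privacy is decided before the reward is generated.

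Suppose that (A) holds; this is determined by round $t_2$. Let $k_i$ and $-s_i$ be the count and the observed sum of sleeper $i$ at that time, and let $B_i(u)$ be the sum of the first $u$ signs on its tape. With $U=\lfloor0.99n_0\rfloor$, define
\[
X_i(u)=\frac{s_i-B_i(u)}{\sigma\sqrt{k_i+u}},\qquad \psi_i(u)=\alpha^{100}\,\bP(X_i(u)),\qquad H_i=\sum_{u=0}^{U-1}\frac1{\psi_i(u)}.
\]
Given the first $t_2$ rounds, the variables $H_i$ are independent.

Call tape $i$ \emph{typical} if $|B_i(u)|\le3\sqrt{n_0}$ for all $u\le U$. By Kolmogorov's inequality, this has probability at least $8/9$. For a typical tape, (A) gives $25\sqrt\Lambda\le X_i(u)\le(40+18\eps)\sqrt\Lambda$, and so
\begin{equation}\label{eq:H}
\alpha^{-700-800\eps}\le\psi_i(u)\le\alpha^{-200},\qquad H_i\le T/2.
\end{equation}

\begin{lemma}\label{lem:wake}
There is an event $\mathcal E_2$ of probability $1-O(1/\alpha)$ such that, on $\mathcal W\cap\mathcal E_1\cap\mathcal E_2$, every sleeper $i$ with a typical tape wakes in a round of $[H_i-n,H_i+n]$.
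\end{lemma}
\begin{proof}
Let $P_{t,i}$ indicate that round $t$ is private to $i$, and let $u_{t,i}=\sum_{s<t}P_{s,i}$. Let $\pi_{t,i}$ be the conditional mean of $P_{t,i}$ given the past and the draws of round $t$ outside block $i$. Let $\mathcal E_2$ be the event that the following hold for all sleepers $i$.
\begin{itemize}
\item[(E4)] At most $\alpha^{-180}T$ rounds contain a spike. While young, $i$ is pulled in at most $\alpha^{-180}n_0$ rounds in which another sleeper spikes.
\item[(E5)] For all $k$, the rewards of $i$ in its first $k$ shared rounds sum to at most $4\sqrt{\Lambda k}$ in absolute value.
\item[(E6)] If (A) holds, then the partial sums over $t>t_2$ of $(P_{t,i}-\pi_{t,i})\min\{1/\psi_i(u_{t,i}),\alpha^{701}\}$ are all at most $\alpha^{-5}T$ in absolute value.
\item[(E7)] Among any $\lfloor n/2\rfloor$ consecutive rounds after $t_2$, there are at least $\alpha^{100}n_0$ in which $i$ has a draw above $34\sqrt\Lambda$.
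\end{itemize}
For (E4), the event that $i$ is pulled is decreasing in the draws of any other sleeper, while a spike of that sleeper is increasing in them. By Harris's inequality, these events are negatively correlated given the past. Since $i$ is pulled at most $n_0$ times while young, the second count in (E4) has mean at most $\alpha^{-187}n_0$. The first has mean at most $\alpha^{-187}T$, and Markov's inequality applies to both. Next, (E5) follows from Lemma~\ref{lem:maximal}, and (E6) from the maximal Azuma inequality and $T\ge\alpha^{4000}$. The event in (E7) has probability at least $\alpha^{-479}$ per round, so it suffices to apply Chernoff's bound to $O(\alpha)$ intervals of length $\lfloor n/5\rfloor$. Thus $\Pp(\mathcal E_2)=1-O(1/\alpha)$.

Now work on $\mathcal W\cap\mathcal E_1\cap\mathcal E_2$, and fix $i$ with a typical tape.

\textbf{The depth follows the tape.} Sleeper $i$ has at most $\alpha^{-180}n_0+\eta\le\alpha^{-100}n_0$ shared rounds. As long as $u_{t,i}<U$, it is therefore young, and by (E5) its depth is within $\alpha^{-49}$ of $X_i(u_{t,i})$.

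\textbf{The competing samples are usually near zero.} Let $\tau_t$ be the $S$-th largest sample outside block $i$, so that $i$ is pulled exactly when its largest sample exceeds $\tau_t$. By Lemma~\ref{lem:dominate}, $\tau_t>0$ in normal rounds after $t_2$. Put $h=2\sigma z/\sqrt{\alpha^{20}n_0}$. If $\tau_t>h$ in such a round, then every pulled arm is a non-starter with sample above $h$. By \eqref{eq:samples}, its count is below $\alpha^{20}n_0$. By Lemma~\ref{lem:count}, we conclude that
\begin{equation}\label{eq:threshold}
0\le\tau_t\le h\quad\text{in all but $\alpha^{21}n_0+\eta$ rounds after $t_2$.}
\end{equation}
For counts $k\le400n_0$, we have $h\sqrt k/\sigma\le\alpha^{-9}$.

\textbf{Time to read $U$ signs.} Consider a round with $u=u_{t,i}<U$ in which $0\le\tau_t\le h$ and no other sleeper spikes. The round is private to $i$ if its largest draw exceeds $X_i(u)+2\alpha^{-9}$, and only if that draw exceeds $X_i(u)-2\alpha^{-9}$. By \eqref{eq:tails} and \eqref{eq:H}, it follows that $|\pi_{t,i}/\psi_i(u)-1|\le\alpha^{-8}$.

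By (E4) and \eqref{eq:threshold}, there are at most $2\alpha^{-180}T$ other rounds with $u<U$. In those, the ratio $\pi_{t,i}/\psi_i(u)$ is at most $2$ if $\tau_t\ge0$. It is at most $\alpha^{701}$ in the rounds with $\tau_t<0$, of which there are at most $\eta$. Together with (E6), this gives, for every $t\in(t_2,T]$ with $u_{t,i}<U$,
\[
\Big|\sum_{u<u_{t+1,i}}\frac1{\psi_i(u)}-t\Big|\le t_2+\alpha^{-8}T+2\alpha^{-180}T+\alpha^{701}\eta+\alpha^{-5}T\le\frac n2.
\]
Since $H_i\le T/2$, the $U$-th private round occurs before $T$, and it lies within $n/2$ of $H_i$.

\textbf{Time to wake.} After that round, the count of $i$ lies in $[1.98n_0,400n_0)$. By \eqref{eq:depth}, until it wakes, $i$ is pulled whenever $\tau_t\le h$ and it has a draw above $34\sqrt\Lambda$. By (E7) and \eqref{eq:threshold}, it wakes within $n/2$ further rounds.
\end{proof}

\begin{lemma}\label{lem:spread}
Condition on any outcome of the first $t_2$ rounds that satisfies (A). For every interval $I$ of length $8n$,
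\[
\Pp(\text{tape $i$ is typical and }H_i\in I)\le\alpha^{-1+O(\eps)}.
\]
\end{lemma}
\begin{proof}
Let $m=\lfloor\eps n_0\rfloor$, and fix all signs of the tape after the first $m$. For a typical tape and $u\le2m$, we have $X_i(u)\ge40(1-2\eps)\sqrt\Lambda$, so $1/\psi_i(u)\ge\alpha^{700-O(\eps)}$.

Compare two distinct typical tapes, the second coordinatewise at least the first. Passing to the second increases no $X_i(u)$. For each $m\le u<2m$, it decreases $X_i(u)$ by at least $1/(\sigma\sqrt{n_0})$. By \eqref{eq:tails}, $H_i$ decreases by at least
\[
\delta:=\frac{m\,\alpha^{700-O(\eps)}}{\sigma\sqrt{n_0}}\ge\frac{\alpha^{-O(\eps)}T}{\sqrt{n_0}}.
\]
Hence the prefixes in $\{\pm1\}^m$ that give a typical tape with $H_i\in I$ contain no chain longer than $1+8n/\delta$. They are thus a union of at most that many antichains. By Sperner's theorem, an antichain has probability at most $2^{-m}\binom m{\lfloor m/2\rfloor}\le1/\sqrt m$. Finally, $(1+8n/\delta)/\sqrt m\le\alpha^{-1+O(\eps)}$.
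\end{proof}

\subsection{Regret Lower Bound}
\begin{proof}[Proof of Lemma~\ref{lem:properties}, claim (C)]
Condition on an outcome of the first $t_2$ rounds that satisfies $\mathcal W$ and (A). Let $p=\alpha^{-1+O(\eps)}\ge8/\alpha$ be the bound of Lemma~\ref{lem:spread}. Go through the sleepers, of which there are at least $\alpha/4$. Keep $i$ if its tape is typical and $H_i$ is more than $4n$ away from all values kept so far.

While fewer than $1/(4p)$ sleepers are kept, the next is kept with conditional probability at least $8/9-1/4>1/2$. So at least $1/(4p)$ are kept with probability at least $1/2$. By \eqref{eq:rare}, this happens together with $\mathcal W\cap\mathcal E_1\cap\mathcal E_2$ with probability at least $\Pp(\mathcal W)/2-O(1/\alpha)\ge\alpha^{-O(\eps)}$.

On this event, consider the $n$ rounds after each kept sleeper wakes. By Lemma~\ref{lem:wake} and \eqref{eq:H}, these intervals are disjoint and lie in $[T]$. During its interval, the sleeper has count in $[400n_0,2n]$. By (N1) and \eqref{eq:depth}, in each normal round it has $S$ samples above $5\sigma\sqrt{\Lambda/(2n)}>3\Delta$.

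By \eqref{eq:samples}, the samples of the optimal block in normal rounds are at most $2\Delta$ once its count reaches $(6\sigma y)^2n$. It is pulled in at most $(6\sigma y)^2n+1$ rounds before then. The number of rounds in which no optimal arm is pulled is therefore at least
\[
\frac n{4p}-\eta-(6\sigma y)^2n-1\ge\alpha^{-O(\eps)}T.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every round without an optimal arm costs at least $S\Delta$. By Lemma~\ref{lem:properties},
\[
\reg\ge\alpha^{-O(\eps)}TS\Delta\ge\alpha^{-O(\eps)}S\sqrt{\alpha T}.\qedhere
\]
\end{proof}

\section{Sampling with an Inflated Variance}
This appendix proves the results of Section~\ref{sec:upper}. We write $\xi_{t,a}=\sqrt{n_{t,a}}(\br_{t,a}-\mu_a)$, and $c$ for positive absolute constants.

\subsection{Proof of Lemma~\ref{lem:pulls}}
Unobserved arms have priority. So among the rounds that begin with an unobserved arm, at most one pulls an observed arm. At a cost of $S$ pulls, we restrict all sums below to rounds that begin with all counts positive.

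Discard an arm once $\xi_{t,a}^2>2\sigma^2\log M$. By Lemma~\ref{lem:maximal} with $\kappa=1+1/L$, the expected number of discarded arms is $\tO(KM^{-\sigma^2})=\tO(M(S+\alpha))$. Each is pulled at most $k$ times with count in $[k,2k)$, which is within the claimed bound. Let $A_t$ be the set of arms that are not discarded and have $n_{t,a}<2k$. These sets decrease with $t$.

\textbf{Reduction to a fixed level.} Let $F_t(x)$ be the probability, given the past, that fewer than $S$ samples exceed $x$ in round $t$. Define
\[
\phi_{t,a}(x)=\mathbf 1\{a\in A_t\}\exp\Big(-\frac{n_{t,a}(x-\br_{t,a})^2}{2\sigma^2}\Big),\qquad m_t(x)=\sum_a\phi_{t,a}(x).
\]
Write $w=w(k)$, and take $a\in A_t$ with $a>S$ and $n_{t,a}\ge k$. Since $\sigma^2\log M\le L$, we have $\br_{t,a}\le\mu_S+w$. The sample of $a$ has density $f\le\sqrt k\,\phi_{t,a}/\sigma$.

Define $F_t^{-a}$ like $F_t$, but ignoring arm $a$. It is nondecreasing, and $F_t^{-a}(x)\le2F_t(x)$ for $x\ge\br_{t,a}$. The probability of a pull of $a$ counted by the lemma is
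\[
\int_{\mu_S-3w}^{\mu_S+w}F_t^{-a}(x)f(x)\,dx\le\frac{4\sqrt k}\sigma\int_{\mu_S-3w}^{\mu_S+5w}F_t(x)\phi_{t,a}(x)\,dx,
\]
where we reflected the part $x<\br_{t,a}$ about $\br_{t,a}$. Since $w\sqrt k/\sigma=6\sqrt L$, it suffices to show for each fixed $x$ that
\begin{equation}\label{eq:level}
\E\sum_tF_tm_t=\tO(kM(S+\alpha)).
\end{equation}
Here and below we omit the argument $x$.

\textbf{Large weight forces observations.} Rounds with $m_t\le1/T$ contribute at most $1$. In any other round, let $B_t$ be the set of arms with $\phi_{t,a}\ge m_t/(2K)$. These arms carry at least half of $m_t$. By \eqref{eq:tails}, each has a sample above $x$ with probability at least $c\,\phi_{t,a}/\sqrt L$. If $m_t\ge C'SL^{3/2}$ for a large constant $C'$, Chernoff's bound gives $F_t\le e^{-L}$. Such rounds also contribute at most $1$ in total.

Let $q_{t,a}$ be the conditional probability that $a$ is observed in round $t$. Suppose that fewer than $S$ arms outside $\Nin(a)$ have samples above $x$, and some arm in $\Nin(a)$ does. Then $a$ is observed. These two events are independent, and the first has probability at least $F_t$. Hence
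\[
q_{t,a}\ge\frac{cF_t}{\sqrt L}\min\Big\{1,\sum_{b\in\Nin(a)\cap B_t}\phi_{t,b}\Big\}.
\]
Applying Lemma~\ref{lem:weights} to the weights on $B_t$ yields
\begin{equation}\label{eq:observe}
\sum_a\phi_{t,a}q_{t,a}\ge\frac c{\sqrt L}\cdot\frac{F_tm_t^2}{m_t+\alpha}.
\end{equation}

\textbf{The weight cannot rebound by much.} Fix $m>0$, and let $\tau$ be the first round with $m_\tau\le m$; there is nothing to bound if no such round exists. Let $Y_{t,a}$ be the quantity $Y$ in \eqref{eq:identity}. By Hoeffding's lemma, each new observation multiplies it by a factor of conditional mean at most $\exp(\lambda^2/(2\sigma^4)-\lambda^2/(2\sigma^2))\le1$.

We always have $\phi_{t,a}\le Y_{t,a}$, and $Y_{\tau,a}\le M\phi_{\tau,a}$ for $a\in A_\tau$. Condition on the history before round $\tau$. For each $j$, the value of $\phi_{t,a}$ in the $j$-th round $t\ge\tau$ in which $a$ is observed then has mean at most $M\phi_{\tau,a}$. We count this value as zero if there is no such round, and it is zero for $j>2k$. Therefore
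\[
\E\sum_{t\ge\tau}\sum_a\phi_{t,a}q_{t,a}\le2kMm.
\]
By \eqref{eq:observe}, the rounds with $m_t\in(m/2,m]$ and $m_t>1/T$ contribute $O(\sqrt L\,kM(m+\alpha))$ to \eqref{eq:level}. Summing over the $O(L)$ dyadic values of $m$ between $1/T$ and $2C'SL^{3/2}$ completes the proof.\qed

\subsection{Regret Upper Bound}
\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $1-4KTe^{-9L/2}$, all $|\xi_{t,a}|$ and all absolute values of draws are at most $3\sqrt L$. The complement contributes $O(1)$ to the regret, so we work on this event. Then $|\theta_{t,a}-\mu_a|\le w(n_{t,a})$ for all observed arms.

In each round, match the optimal arms $i\le S$ that are not pulled with the suboptimal arms $a>S$ that are. A pair costs $g=\mu_i-\mu_a\ge\Delta_*$, and there are at most $ST$ pairs. Put $D=M(S+\alpha)$. We distinguish three cases.

\textbf{($n_{t,a}=0$).} Suppose that $u>S$ arms are unobserved. Then a uniformly random $S$-subset of them is pulled. An unobserved arm with $d$ unobserved in-neighbors is revealed with probability at least $1-e^{-Sd/u}$. By Lemma~\ref{lem:weights} with weights $S/u$, the expected fraction revealed is at least $cS/(S+\alpha)$. So there are $O((1+\alpha/S)L)$ rounds with an unobserved arm, and $\tO(D)$ such pairs, in expectation. Each costs at most $2$.

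\textbf{($n_{t,a}\ge1$ and $g\le2w(n_{t,a})$).} Charge the pair to $a$. If $n_{t,a}\in[k,2k)$, then $\theta_{t,a}\in[\mu_S-3w(k),\mu_S+w(k)]$. By Lemma~\ref{lem:pulls}, there are $\tO(kD)$ such pairs in expectation.

\textbf{($n_{t,a}\ge1$ and $g>2w(n_{t,a})$).} Charge the pair to $i$. We have $\theta_{t,i}\le\theta_{t,a}<\mu_i-g/2$. Hence $g\le2w(n_{t,i})$, and fewer than $S$ samples of other arms exceed $\mu_i$. Whenever the latter happens, arm $i$ is pulled with conditional probability at least $\bP(|\xi_{t,i}|)$.

Let $\xi$ be the normalized error of $i$ at a fixed count. The expected number of charges to $i$ at that count is at most
\[
\E\frac{\mathbf 1\{|\xi|\le3\sqrt L\}}{\bP(|\xi|)}\le O(\sqrt L)\,\E\min\{e^{\xi^2/2},e^{9L/2}\}=O(L^{3/2}),
\]
by \eqref{eq:tails} and $\Pp(|\xi|>x)\le2e^{-x^2/2}$. So there are $\tO(kS)$ such pairs with $n_{t,i}\in[k,2k)$ in expectation.

Combining the three cases and summing over dyadic $k\le T$,
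\[
\reg\le\tO(\min\{ST,D\})+\sum_{k:\,2w(k)\ge\Delta_*}2w(k)\min\{ST,\tO(kD)\}=\tO\Big(\min\Big\{\sigma\sqrt{DST},\frac{\sigma^2D}{\Delta_*}\Big\}\Big).
\]
On an undirected graph, Lemma~\ref{lem:count} bounds the numbers of pairs in the first two cases by $S\alpha$ and $2kS\alpha$. So we may also take $D=S\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variance}]
In (i) we have $M\le e$, so Theorem~\ref{thm:upper} applies.

For (ii), fix $\eps\le\min\{\eps_0,1/(4C)\}$. Let $\alpha=4S$ be the largest multiple of $4$ with $\alpha^{C\sigma^4/\eps^4}\le K$, and let $T=\lceil\alpha^C\rceil$. By assumption, $\log\alpha/\log\log K\to\infty$, so $\sigma\le\alpha^\eps$ for large $K$.

Pad the instance to exactly $K$ arms, using arms that are adjacent to all others and have constant reward $-1$. In the first $\alpha$ rounds, pulling one of them has the same effect as pulling a starter. Add to (N2) the requirement that their draws are at most $\sqrt\alpha/(2\sigma)$, which fails with probability at most $Ke^{-\alpha/(8\sigma^2)}\le\alpha^{-2000}$. In later normal rounds their samples are negative, so they are not pulled, and the proof of Theorem~\ref{thm:lower} is unchanged. The ratio in (ii) is thus $\Omega(\alpha^{1/4})$, which exceeds every fixed power of $\log(KT)$.
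\end{proof}

\section{Auxiliary Lemmata}
\begin{lemma}\label{lem:maximal}
Select rounds one at a time, each before its rewards are generated. Let $W_k$ be the sum of the centered rewards of a given arm in the first $k$ selected rounds. For $x\ge0$ and $\kappa>1$,
\[
\Pp\big(|W_k|>x\sqrt k\text{ for some }k\le T\big)\le2(1+\log_\kappa T)\,e^{-x^2/(2\kappa)}.
\]
\end{lemma}
\begin{proof}
The selected rewards form an initial segment of an i.i.d.\ sequence in $[-1,1]$. Apply the maximal Hoeffding inequality on each range $k\in[\kappa^j,\kappa^{j+1})$.
\end{proof}

\begin{lemma}\label{lem:count}
On an undirected graph, for every policy and every integer $k\ge1$, at most $\alpha k$ rounds pull an arm whose count is below $k$.
\end{lemma}
\begin{proof}
Choose one such arm in each such round. Join two rounds if their arms are equal or adjacent. Each round has fewer than $k$ earlier neighbors, so the rounds can be properly colored with $k$ colors. Each color class gives an independent set of arms.
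\end{proof}

\begin{lemma}\label{lem:weights}
Let a directed graph have all self-loops and independence number at most $\alpha$. For weights $\phi_a\ge0$ with total $m$,
\[
\sum_a\phi_a\min\Big\{1,\sum_{b\in\Nin(a)}\phi_b\Big\}\ge\frac m2\min\Big\{1,\frac m{4\alpha}\Big\}.
\]
\end{lemma}
\begin{proof}
The Motzkin--Straus theorem \cite{MS65} states that $\sum_ax_a^2+2\sum_{\{a,b\}}x_ax_b\ge(\sum_ax_a)^2/\alpha$ for $x\ge0$, where $\{a,b\}$ ranges over pairs of distinct adjacent vertices. Let $B$ be the set of $a$ with $\sum_{b\in\Nin(a)}\phi_b<m/(4\alpha)$, and let $m_B$ be its weight. Applying the theorem to the weights on $B$,
\[
\frac{m_B^2}{2\alpha}\le\sum_{a\in B}\phi_a\sum_{b\in\Nin(a)}\phi_b\le\frac{m_B\,m}{4\alpha}.
\]
So $m_B\le m/2$, and the vertices outside $B$ give the claim.
\end{proof}

\begin{lemma}\label{lem:beta}
The Beta rule is $(1,k_*)$-regular for an absolute constant $k_*$.
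\end{lemma}
\begin{proof}
On its support, the variable $x=\sqrt k(\theta-\br)$ has density proportional to $e^{-g(x)}$, where
\[
g(x)=\int_0^x\frac{v\,dv}{1-(\br+v/\sqrt k)^2}\ge\frac{x^2}2.
\]
If $|\br|\le k^{-2/5}$ and $|x|\le3k^{1/10}$, then $g(x)=x^2/2+O(k^{-3/5})$. So at every point of $[-2k^{1/10},2k^{1/10}]$, both tails equal the standard normal tails up to a factor $1+O(k^{-3/5})$. The normal hazard rate is bounded below on $[-1,\infty)$. By symmetry, the $\Phi(Z)$-quantile of $x$ is therefore $Z+O(k^{-3/5})$ for all $|Z|\le k^{1/10}$. For large $k$ this error is below $k^{-1/10}$, as required.
\end{proof}

\end{document}
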